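# Randomization vs Memory: The Rate of Exchange in Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with limited memory can gain by randomizing. We ask how much memory this is worth in Wald's two-hypothesis problem, with finitely many signals, discount factor $\delta$ and effective horizon $T=1/(1-\delta)$. In every environment, some deterministic automaton with $O(KT\ln(2KT))$ states earns at least as much as the best stochastic automaton with $K$ states. There is no approximation error, and the constant is absolute. For every $K$ and every $\delta>1/2$, three-signal examples show that fewer than $KT/2$ states do not suffice. For large $T$, and $n$ below a small constant times $KT$, the largest advantage of $K$ stochastic states over $n$ deterministic states is of order $\min\{1,(T/n)^2\}$.

JEL classification: D81, D83.

Key words: Bounded memory, randomization, finite automata, sequential analysis, imperfect recall.

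## 1 Introduction

An unconstrained Bayesian never needs to toss a coin, but a decision-maker with limited memory may. Chatterjee and Hu (2021), henceforth CH, study this in Wald's (1947) sequential sampling problem, where the decision-maker must use an automaton with $K$ updating states. In their model of breakthroughs she ignores informative signals at random in order to postpone her decision. Their Theorem 4.2 implies that one such state outperforms any given number of deterministic states once she is patient enough. They conclude that randomization substitutes efficiently for memory.

This paper determines how far that conclusion can be pushed. There are two questions. First, for a given discount factor, how many deterministic states can $K$ stochastic states replace? Second, how much payoff is at stake when fewer deterministic states are available?

It is not clear that the first question has an answer that is finite uniformly over environments. Discounting lets a large deterministic automaton approximate the optimal payoff. But the gain from randomization can be arbitrarily small, so no fixed approximation error is small enough. Nor need a few extra states recover the error, since CH's rule-stickiness results show that many extra states can be worth exactly nothing.

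**Main results**

Let $T=1/(1-\delta)$. Let $n^*(K,\delta)$ be the least $n$ such that, in every environment, the best deterministic automaton with $n$ updating states does at least as well as the best stochastic automaton with $K$. For all $K\ge1$ and $\delta>1/2$ we prove

$$\tfrac12KT\ \le\ n^*(K,\delta)\ \le\ C\,KT\ln(2KT),\tag{1}$$

where $C$ is an absolute constant. (For $\delta\le1/2$ sampling never pays.) Up to the logarithm, the highest rate at which one stochastic state trades for deterministic states is therefore the horizon. Measured in bits, the largest saving is $\log_2T$, up to an additive term of order $1+\ln\ln(2KT)$.

The lower bound uses three signals, with breakthroughs possible in both directions. The upper bound is the main result. It holds for all priors, payoffs and finite signal structures, although the deterministic automaton depends on them. It does not follow from discounting alone: if the number of hypotheses is unrestricted, then for any $\delta>1/2$ one stochastic state can beat any prescribed number of deterministic ones.

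For the second question, suppose that $T$ is large and that $n$ is at most a small constant times $KT$. We show that the largest advantage of $K$ stochastic states over $n$ deterministic ones is of order $\min\{1,(T/n)^2\}$, as a fraction of the full-information payoff. The example that attains this order has $O(1+n/T)$ signals.

**Methodological contributions and related literature**

The closest earlier results concern undiscounted testing. Hellman and Cover (1971) show that the memory saved by randomization is unbounded across problems. Hellman (1972) shows that in each fixed problem a constant number of extra bits suffices. Berg, Shayevitz and Ordentlich (2020) show that the corresponding factor in states is unbounded even over Bernoulli problems. With discounting, (1) gives a bound that is independent of the signal structure and nearly tight. We know of no earlier bound for exact matching that depends only on $K$ and $\delta$.

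When memory is unrestricted, pure strategies suffice in partially observed problems (Chatterjee, Doyen, Gimbert and Henzinger, 2010). Bounds for finite approximations, from Lovejoy (1991) to Kutay, Eryilmaz and Shroff (2026), control the loss relative to the unconstrained optimum. Our Lemma 5.1 is an auxiliary bound of that familiar kind.

The proof of the upper bound starts from modified multi-self consistency, introduced by Piccione and Rubinstein (1997) and applied to automata by Wilson (2014) and CH. With two hypotheses, it yields a single quantity that controls both the gain from one more bit of memory and the loss from removing randomization. We make the loss smaller than the gain without needing to know the size of either.

Three standard tools are also used: the performance-difference identity (see Kakade and Langford, 2002), loop erasure (Lawler, 1980), and the fact that randomization is unnecessary at a state that cannot be visited twice (see Piccione and Rubinstein, 1997). The random clocks in our examples are CH's chains of sticky states.

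## 2 The model

The state of nature is $\theta\in\{H,L\}$. The decision-maker (DM) observes conditionally i.i.d. signals from a finite set $X$, where $x$ has probability $\mu_x^\theta$. She may stop at any date and take $a^H$ or $a^L$. Taking $a^\theta$ in state $\theta$ after $t$ signals pays $\delta^tu^\theta$. A wrong action pays zero, as does never stopping.

The prior and the payoffs matter only through $w^\theta=\mathbf P_0(\theta)u^\theta$. We normalize $w^H+w^L=1$, so the full-information payoff is one. An *environment* is a triple $(w,X,\mu)$.

A stochastic finite-state automaton (SFSA) $M$ has a set $Q$ of updating states, action states $q_H$ and $q_L$, an initial state $q^o$, and transition probabilities $\tau(q,x;y)$. It is deterministic (a DFSA) if these probabilities are all zero or one. Its continuation values satisfy

$$V^\theta(q)=\delta\sum_{x,y}\mu_x^\theta\,\tau(q,x;y)V^\theta(y)\quad(q\in Q),\qquad V^\theta(q_{\theta'})=\mathbf 1_{\theta=\theta'},$$

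and its payoff is $U(M)=\sum_\theta w^\theta V^\theta(q^o)$.

Let $W^s_K$ be the highest payoff of an SFSA with at most $K$ updating states, and $W^d_n$ that of a DFSA with at most $n$. Since $\delta<1$, the payoff is continuous in $(w,\mu,\tau)$. Both maxima are therefore attained, and for fixed $X$ both are continuous in $(w,\mu)$. Define

$$\Pi(K,n,\delta)=\sup_{(w,X,\mu)}\big(W^s_K-W^d_n\big),\qquad n^*(K,\delta)=\inf\{n:\Pi(K,n,\delta)\le0\}.$$

## 3 Two-sided breakthroughs and the memory saved by randomization

The saving in CH's own example is limited. Suppose that $w^H\ge w^L$, as in their main case, and that the breakthrough has probability $\mu$. By their equations (36) and (37), the Bayesian rule needs at most $\lceil\max\{0,\ln(\mu T)\}/\mu\rceil\le\lceil T/e\rceil$ states. That many deterministic states match any number of stochastic ones.

To make each stochastic state worth a horizon, we allow breakthroughs on both sides. Let $X=\{h,\ell,o\}$, where $h$ reveals $H$, $\ell$ reveals $L$, and $o$ means no news. Put $\alpha_\theta=\delta\mu_o^\theta$. In state $\theta$, waiting for a breakthrough is worth

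$$v_\theta=\frac{\delta-\alpha_\theta}{1-\alpha_\theta}=1-\frac1{T(1-\alpha_\theta)}.\tag{2}$$

Relative to this rule, taking $a^H$ or $a^L$ after $t$ periods without news gains, respectively,

$$g_H(t)=w^H(1-v_H)\alpha_H^t-w^Lv_L\alpha_L^t,\qquad g_L(t)=w^L(1-v_L)\alpha_L^t-w^Hv_H\alpha_H^t.\tag{3}$$

**Theorem 3.1.** *Let $\delta>1/2$, $K\ge1$ and $n<KT/2$. There is an environment with two-sided breakthroughs in which $W^s_K>W^d_n$. Hence $n^*(K,\delta)\ge KT/2$.*

In the example, no news is slightly favourable to $H$, and acting on it pays only after more than $n$ periods. A DFSA with $n$ states cannot count that far. A very sticky state, however, accumulates about $1/(1-\alpha_L)$ periods of evidence before it is left. By (2), this number can approach $T/2$ while waiting remains worthwhile. By continuity, the strict inequality persists in nearby environments, including ones in which no signal is fully revealing.

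## 4 Replacing randomization by memory

The next theorem shows that no environment improves on this example by more than a logarithmic factor.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $K\ge1$, every $\delta\in(0,1)$ and every environment,*

$$W^d_n\ge W^s_K\quad\text{whenever}\quad n\ge C\,KT\ln(2KT).$$

### 4.1 Refinements and multi-self consistency

By continuity, it suffices to treat environments in which all $w^\theta$ and $\mu_x^\theta$ are positive. Fix an optimal SFSA $M$ with at most $K$ updating states, all reachable. We may assume $q^o\in Q$, since otherwise there is nothing to prove.

It is convenient to give each automaton an extra updating state $*$, the *root*. The root receives a dummy signal with probability one, moves to the initial state, and is never entered again. We give it initial weight $w^\theta/\delta$, so that payoffs are unchanged, and delete it at the end.

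For an automaton $N$ with a root, define matrices and a row vector, indexed by its updating states:

$$A_N^\theta(s,s')=\delta\sum_x\mu_x^\theta\tau_N(s,x;s'),\qquad G_N^\theta=(I-A_N^\theta)^{-1},\qquad F_N^\theta=\frac{w^\theta}{\delta}\,G_N^\theta(*,\cdot).$$

Symbols without a subscript refer to $M$. The ratio $\rho(q)=F^H(q)/F^L(q)$ is CH's belief at $q$, expressed as payoff-weighted odds.

An *edge* of $M$ is a triple $e=(q,x,y)$ with $\tau(e)\equiv\tau(q,x;y)>0$. Define

$$\beta^\theta(e)=\delta\mu_x^\theta\Big[V^\theta(y)-\sum_{y'}\tau(q,x;y')V^\theta(y')\Big],\qquad d(e)=\delta\big[\rho(q)\mu_x^H-\rho(y)\mu_x^L\big],$$

where $d(e)$ is defined only when $y$ is an updating state. The first quantity measures what is at stake in a randomization. The second measures the departure from Bayes' rule along the edge.

A *refinement* of $M$ is an automaton $N$ in which each updating state $s$ is labelled by an updating state $[s]$ of $M$. The root and the action states are their own labels. Whenever $\tau_N(s,x;s')>0$, we require $([s],x,[s'])$ to be an edge of $M$. Put

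$$\beta_N(s)=\sum_{x,s'}\tau_N(s,x;s')\,\beta^H([s],x,[s']),\qquad D_N(s,s')=\sum_x\tau_N(s,x;s')\,d([s],x,[s']).$$

The first sum includes moves to action states. Define $\bar\beta_N$ and $\bar D_N$ in the same way, with $|\beta^H|$ and $|d|$ in place of $\beta^H$ and $d$.

**Lemma 4.1.** *For a refinement $N$, let $\xi_N(s)=F_N^H(s)-\rho([s])F_N^L(s)$. Then*

$$\xi_N=F_N^LD_NG_N^H,\qquad U(N)-U(M)=\xi_N\beta_N.\tag{4}$$

Thus every payoff difference comes from a departure from Bayes' rule that is followed by a choice at which $M$ randomizes. The natural scale for these differences is

$$\Lambda(N)=F_N^L\,\bar D_N\,G_N^H\,\bar\beta_N .$$

### 4.2 The gain from one bit and the loss from determinism

**Lemma 4.2.** *Some refinement $N$ with at most $2K+1$ updating states, including the root, satisfies*

$$U(N)-U(M)\ge\frac{\Lambda(N)}{448K^4T^3}.$$

The extra bit records the direction in which the DM last rounded her belief on entering one particular state. She uses it to tilt her randomization at one state.

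**Lemma 4.3.** *Let $N$ be a refinement with $m$ updating states, including the root. Let $b\ge1$ be an integer with $mb\delta^b\le1/2$. Some DFSA with at most $5mb$ updating states earns at least*

$$U(N)-10^5\,m^{10}b^8\,T\,\delta^{b/2}\,\Lambda(N).$$

This DFSA first follows $N$ through two stages in which no state is visited twice, so that randomization can be removed at no cost. It then enters a deterministic third stage. The first two stages use a short clock, which restarts when the run reaches a state much rarer than those seen before. This makes the error small *relative to* $\Lambda(N)$, however small $\Lambda(N)$ is. Theorem 4.1 follows by taking $b$ of order $T\ln(2KT)$.

### 4.3 More states of nature

Identity (4) uses the fact that a belief is a single number. Some restriction on the number of hypotheses is necessary. Extend the model to finitely many states of nature, in each of which exactly one of the two actions is correct.

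**Proposition 4.1.** *For every $\delta>1/2$ and every $n\ge1$, there is a problem with $n+2$ states of nature and three signals in which an SFSA with one updating state strictly outperforms every DFSA with at most $n$ updating states.*

## 5 The payoff value of randomization

We return to two states of nature. The advantage in Theorem 3.1 can be very small, and the next theorem gives the largest possible advantage.

**Theorem 5.1.** *There are absolute constants $c>0$ and $T_0$ such that, if $T\ge T_0$, $K\ge1$ and $1\le n\le cKT$, then*

$$c\min\{1,(T/n)^2\}\ \le\ \Pi(K,n,\delta)\ \le\ 45\min\{1,(T/n)^2\}.$$

For $K\ge2$, the largest advantage is thus of order $1/K^2$ when $n$ is a small fixed multiple of $KT$. By Theorem 4.1, it disappears once $n$ is larger by a logarithmic factor. The upper bound in Theorem 5.1 comes from a grid of beliefs.

**Lemma 5.1.** *In every environment, $W^s_K-W^d_n\le45(T/n)^2$ for all $K,n\ge1$.*

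For the lower bound we add rare inconclusive signals of many strengths to the model of two-sided breakthroughs. The DM must now remember a strength and keep time simultaneously. A DFSA needs a long clock for most strengths, whereas an SFSA needs only a bounded number of sticky states for each.

**Lemma 5.2.** *There are absolute constants $c_0>0$ and $m\in\mathbb N$ with the following property. For every $T\ge80m$ and every integer $J\ge1$, some environment with $2J+4$ signals satisfies $W^s_K-W^d_n\ge c_0/J^2$ whenever*

$$K\ge(m+1)(2J+4)\quad\text{and}\quad n+1\le JT/640.$$

## 6 Concluding remarks

With two hypotheses, the memory that randomization can save is limited by patience. A stochastic state can be worth half a horizon of deterministic states, and it is never worth more than a horizon times a logarithm. The bound also gives a test for rule stickiness. A heuristic with at most $K$ states that is optimal among deterministic automata of size $CKT\ln(2KT)$ is optimal among all stochastic automata of size $K$.

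Two questions remain open. We have not determined whether the logarithm in (1) is necessary. We also do not know whether two signals suffice for a lower bound of order $KT$.

## Appendix: Proofs

Inequalities between vectors or matrices are entrywise. The $\theta$-*weight* of a path is the product of the entries of $A^\theta$ along it, so $G^\theta(u,s)$ is the total weight of the paths from $u$ to $s$. The rows of $A^\theta$ sum to at most $\delta$, and hence $G^\theta(s,s)\le T$.

In any automaton, let $E(u,s)$ be the weight of the paths from $u$ that end at their first visit to $s$. Splitting paths at that visit gives

$$G(u,s)\le T\,E(u,s),\qquad E(u,s)\,G(s,v)\le G(u,v).\tag{5}$$

If there are $m$ updating states, it follows that

$$G^2\le mT\,G.\tag{6}$$

### Proof of Theorem 3.1

Since $T>2$, we can choose $t_0$ with $\max\{1,n/K\}<t_0<T/2$. Put $\alpha_L=1-1/t_0$, so that $v_L>1/2$ by (2). Choose $\alpha_H\in(\alpha_L,\delta)$ so close to $\alpha_L$ that $\gamma=\alpha_H/\alpha_L$ satisfies

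$$\gamma^n(1-v_H)(1-v_L)\le v_Hv_L.$$

Choose $w$ so that $w^Lv_L=\gamma^nw^H(1-v_H)$. By (3),

$$g_H(t)=w^H(1-v_H)\alpha_L^t(\gamma^t-\gamma^n)\le0\quad\text{for }t\le n,$$

$$g_L(t)\le\alpha_L^t\big[w^L(1-v_L)-w^Hv_H\big]\le0\quad\text{for all }t.$$

After a breakthrough, nothing is better than acting on it at once. On the sequence $o,o,\dots$, a DFSA with $n$ updating states either stops by date $n$, or repeats a state and never stops. It therefore earns no more than the rule that waits for a breakthrough.

Now take a chain of $K$ states that acts on any breakthrough, advances with probability $p$ after $o$, and takes $a^H$ on advancing from the last state. Without news, its stopping date $\mathsf t$ is a sum of $K$ independent geometric variables, so

$$\mathbb E\,\alpha^{\mathsf t}=\Big(\frac{p\alpha}{1-(1-p)\alpha}\Big)^K.$$

Its gain over waiting is $\mathbb E\,g_H(\mathsf t)$. As $p\to0$,

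$$p^{-K}\,\mathbb E\,g_H(\mathsf t)\to w^H(1-v_H)\left[\Big(\frac{\alpha_H}{1-\alpha_H}\Big)^K-\gamma^n\Big(\frac{\alpha_L}{1-\alpha_L}\Big)^K\right].$$

The derivative of $\ln[\alpha/(1-\alpha)]$ with respect to $\ln\alpha$ is $1/(1-\alpha)$, which is at least $t_0>n/K$ on $[\alpha_L,\alpha_H]$. The bracket is therefore positive, and so is the gain for small $p>0$. □

### Proof of Lemma 4.1

Differentiating the equations for $V^\theta$ gives

$$\frac{\partial U}{\partial\tau(q,x;y)}=\delta\sum_\theta F^\theta(q)\mu_x^\theta V^\theta(y).$$

Since $M$ is optimal, this is constant in $y$ on the support of $\tau(q,x;\cdot)$. This is the indifference required by modified multi-self consistency. Hence $\beta^L(e)=-\rho(q)\beta^H(e)$ on every edge $e=(q,x,y)$. Both sides vanish on the edge out of the root.

Let $z^\theta(s)=V_N^\theta(s)-V^\theta([s])$. Subtracting the value equations gives

$$z^H(s)=\beta_N(s)+(A_N^Hz^H)(s),\qquad z^L(s)=-\rho([s])\beta_N(s)+(A_N^Lz^L)(s).$$

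Solving these and evaluating at the root yields $U(N)-U(M)=\xi_N\beta_N$.

Regard $\rho$ as the diagonal matrix with entries $\rho([s])$, so that $D_N=\rho A_N^H-A_N^L\rho$. The vectors $F_N^H(I-A_N^H)$ and $F_N^L(I-A_N^L)\rho$ are equal, because each is $w^H/\delta$ at the root and zero elsewhere. Therefore

$$\xi_N(I-A_N^H)=F_N^L(I-A_N^L)\rho-F_N^L\rho(I-A_N^H)=F_N^LD_N.\qquad\square$$

### Proof of Lemma 4.2

Write $\Lambda=\Lambda(M)$. If $\Lambda=0$, take $N=M$. Suppose that $\Lambda>0$.

**(a) Choosing two states.** For $p\in Q$, summing over the edges $e=(q',x,p)$ into $p$ gives

$$\sum_eF^L(q')\tau(e)d(e)=F^H(p)-\rho(p)F^L(p)=0.$$

Let $\Delta(p)$ be the sum of the positive terms. The negative terms then sum to $-\Delta(p)$, and

$$\Lambda=2\sum_{p,q\in Q}\Delta(p)G^H(p,q)\bar\beta(q).$$

Choose $p,q\in Q$ with $\Delta(p)G^H(p,q)\bar\beta(q)\ge\Lambda/(2K^2)$.

Let $g^\theta$ be the weight of the paths from $p$ to $q$ that do not return to $p$. Then $g^H=G^H(p,q)/G^H(p,p)\ge G^H(p,q)/T$. Put $\kappa=\rho(p)g^H-\rho(q)g^L$, and choose $\sigma\in\{-1,1\}$ with $\sigma\kappa\ge0$.

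**(b) Adding a bit.** Let $N_0$ run $M$ and keep one bit, initially zero. On entering $p$ through an edge $e$, it sets the bit to one if $\sigma d(e)>0$ and to zero otherwise. Other transitions leave the bit unchanged. Since the bit does not affect behaviour, $\Lambda(N_0)=\Lambda$.

Let $s^*=(q,1)$. We have $\xi_{N_0}(p,1)=\sigma\Delta(p)$. Splitting paths at their last visit to $p$ gives $F_{N_0}^\theta(s^*)=F_{N_0}^\theta(p,1)\,g^\theta$. Hence

$$\xi_{N_0}(s^*)=\sigma g^H\Delta(p)+\kappa F_{N_0}^L(p,1),$$

and so

$$\sigma\,\xi_{N_0}(s^*)\,\bar\beta(q)\ge\frac{\Lambda}{2K^2T}.\tag{7}$$

**(c) Tilting the randomization.** For an edge $e=(q,x,y)$, let

$$\zeta(e)=\tfrac12\Big[\operatorname{sgn}\beta^H(e)-\sum_{y'}\tau(q,x;y')\operatorname{sgn}\beta^H(q,x,y')\Big].$$

Then $|\zeta|\le1$, and $\zeta$ has mean zero under each $\tau(q,x;\cdot)$. For $|\eta|\le1/T$, obtain $N_\eta$ from $N_0$ by replacing $\tau(e)$ with $\tau(e)(1+\eta\zeta(e))$ at the state $s^*$ only. In $M$, $\beta^H$ has mean zero at every state and signal. Thus $\beta_{N_\eta}$ equals $\eta\bar\beta(q)/2$ at $s^*$ and vanishes elsewhere. By (4),

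$$U(N_\eta)-U(M)=\tfrac12\,\eta\,\xi_{N_\eta}(s^*)\,\bar\beta(q).\tag{8}$$

Abbreviate the subscript $N_\eta$ to $\eta$. For each $\theta$ we have $G_\eta-G_0=G_\eta(A_\eta-A_0)G_0$. Only row $s^*$ has changed, so $E(u,s^*)$ is the same in both automata. By (5),

$$|G_\eta-G_0|(u,v)\le|\eta|\,G_\eta(u,s^*)\,G_0(s^*,v)\le T|\eta|\,G_0(u,v).$$

Also $|D_\eta-D_0|\le|\eta|\bar D_0$. The first identity in (4) now gives

$$|\xi_\eta(s^*)-\xi_0(s^*)|\,\bar\beta(q)\le\big[(1+T|\eta|)^3-1\big]\Lambda\le7T|\eta|\Lambda .$$

Take $\eta=\sigma/(28K^2T^2)$. The last bound is then half of the right side of (7), so (8) is at least $\Lambda/(224K^4T^3)$. Finally, $\Lambda(N_\eta)\le(1+T|\eta|)^4\Lambda\le2\Lambda$. □

### Proof of Lemma 4.3

In this proof, symbols without a subscript refer to $N$. Define the column vectors

$$y=G^H\beta,\qquad j=G^LDy,\qquad \bar y=G^H\bar\beta,\qquad\bar\jmath=G^L\bar D\bar y.$$

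Then $|y|\le\bar y$ and $|j|\le\bar\jmath$. Moreover,

$$U(N)-U(M)=\frac{w^L}{\delta}\,j(*),\qquad\Lambda(N)=\frac{w^L}{\delta}\,\bar\jmath(*).\tag{9}$$

**Step 1: an acyclic stage.** Fix $\theta$ and a nonnegative row vector $\nu$ of entry weights. Put $f=\nu G^\theta$ and $R=\delta^{-b/2}$. If $f(s)>0$, define the *level* of $s$ as $l(s)=\lfloor\log_Rf(s)\rfloor$. Every updating state reachable from such an $s$ also has $f>0$.

The stage has states $(s,i,t)$ with $f(s)>0$, $i\in\{0,1\}$ and $0\le t<b$. A run that enters at $s$ starts in $(s,0,0)$, or skips the stage if $f(s)=0$. The first coordinate moves as in $N$, and the run stops when $N$ does.

The number $l(s)-i$ records the lowest level reached so far in the stage. If $N$ moves from $s$ to an updating state $s'$, put $i'=l(s')-(l(s)-i)$ and proceed as follows:

- if $i'<0$, move to $(s',0,0)$;
- if $i'\in\{0,1\}$ and $t+1<b$, move to $(s',i',t+1)$;
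- otherwise, leave the stage at $s'$.

The stage has at most $2mb$ states. It has no cycle, because each internal move either lowers $l(s)-i$, or preserves it and raises $t$. We claim that, with entry weights $\nu$,

$$\text{the $\theta$-weight leaving the stage at }s\text{ is at most }\varepsilon f(s),\qquad\text{where }\varepsilon=2m\delta^{b/2}.\tag{10}$$

To see this, split a leaving path at its last state of the form $(p,0,0)$. The total weight reaching that state is at most $f(p)$. There are two cases.

- The path leaves with $i'\ge2$. Then $l(s)\ge l(p)+2$, so $f(p)\le f(s)/R$. The remaining segments have total weight at most one.
- The path leaves with $i'\in\{0,1\}$. Then $l(s)\ge l(p)$, so $f(p)\le Rf(s)$. The remaining segments have exactly $b$ steps, and hence total weight at most $\delta^b$.

Summing over $p$ gives at most $m(R^{-1}+R\delta^b)f(s)=\varepsilon f(s)$, which proves (10).

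**Step 2: a deterministic stage.** Let $\tilde N$ be $N$ together with a clock modulo $b$. It has $k=mb$ states. For each state and signal, draw a successor once and for all, independently and with the probabilities of $\tilde N$. Call the resulting deterministic transition system $Z$. Clearly $\mathbb E\bar D_Z=\bar D_{\tilde N}$ and $\mathbb E\bar\beta_Z=\bar\beta_{\tilde N}$.

Every cycle has length divisible by $b$, so $G_Z^\theta(u,u)\le(1-\delta^b)^{-1}$. Loop erasure writes each path as a self-avoiding path with a closed path attached at each vertex. Hence

$$G_Z^\theta(u,v)\le(1-\delta^b)^{-k}\sum_{\gamma}\prod_iA_Z^\theta(\gamma_i,\gamma_{i+1}),$$

where $\gamma$ ranges over the self-avoiding paths from $u$ to $v$. The factors in each product come from distinct rows and are therefore independent. Since $k\delta^b\le1/2$, we obtain $\mathbb EG_Z^\theta\le2G_{\tilde N}^\theta$.

The arrays $G_Z^H$, $G_Z^L$, $\bar D_Z$ and $\bar\beta_Z$ have at most $4k^2$ entries in all. By Markov's inequality and a union bound, there is a realization in which every entry is at most $5k^2$ times its mean. Every entry is then at most $10k^2$ times its counterpart in $\tilde N$. Fix this realization.

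The clock does not change $\bar y$ or $\bar\jmath$. So with $B=(10k^2)^4$, every state $u$ of $Z$ that copies $s$ satisfies

$$|y_Z(u)|\le B\bar y(s),\qquad|j_Z(u)|\le B\bar\jmath(s).\tag{11}$$

**Step 3: joining the stages.** We form a refinement $N'$ from three stages. The first is the stage of Step 1 for $\theta=L$, with unit entry weight at the root. Let $\nu_1(s)$ be the $L$-weight leaving it at $s$.

Define $\nu_2(s)$ as a sum over all paths from the root that leave the first stage at $s$, and over all choices of one marked step on the path. Each term is the product of the $A^L$-entries before the marked step, the $\bar D$-entry at that step, and the $A^H$-entries after it.

The second stage is that of Step 1 for $\theta=H$, with entry weights $\nu_2$. The third is $Z$, entered with the clock at zero. A run that leaves one stage at $s$ enters the next at $s$. In total, $N'$ has at most $5mb$ updating states.

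For a state $u$ of $N'$ that copies $s$, put $\Delta y(u)=y_{N'}(u)-y(s)$ and $\Delta j(u)=j_{N'}(u)-j(s)$. The first two stages use the probabilities of $N$, so at their states

$$\Delta y=A_{N'}^H\,\Delta y,\qquad\Delta j=D_{N'}\,\Delta y+A_{N'}^L\,\Delta j.\tag{12}$$

In $N$ we have

$$\bar y\ge A^H\bar y,\qquad\bar\jmath=\bar D\bar y+A^L\bar\jmath.\tag{13}$$

Starting from (11), backward induction through the two acyclic stages shows that every state of $N'$ satisfies

$$|\Delta y(u)|\le2B\bar y(s),\qquad|\Delta j(u)|\le2B\bar\jmath(s).\tag{14}$$

Let $u_s$ be the state entered on leaving the first stage at $s$. Iterating (12) and (13) through the first stage gives, respectively,

$$|\Delta j(*)|\le\sum_s\nu_1(s)|\Delta j(u_s)|+\sum_s\nu_2(s)|\Delta y(u_s)|\qquad\text{and}\qquad\nu_2\,\bar y\le\bar\jmath(*).$$

By (14), (10) and (6), the first sum is at most

$$2B\varepsilon\,(G^L\bar\jmath)(*)\le2B\varepsilon mT\,\bar\jmath(*).$$

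For the second sum, iterate the first equation of (12) through the second stage. The same three inequalities bound it by

$$2B\varepsilon\,\nu_2G^H\bar y\le2B\varepsilon mT\,\nu_2\,\bar y\le2B\varepsilon mT\,\bar\jmath(*).$$

By (9) and its counterpart for $N'$,

$$|U(N')-U(N)|\le4B\varepsilon mT\,\Lambda(N)=8\cdot10^4\,m^{10}b^8\,T\,\delta^{b/2}\,\Lambda(N).$$

**Step 4: removing the remaining randomization.** No state $u$ in the first two stages can be visited twice. The payoff is therefore affine in each distribution $\tau_{N'}(u,x;\cdot)$. Replace these distributions, one at a time, by a best point of their support. The payoff does not fall, and the result is deterministic. Deleting the root and its unreachable copies gives the required DFSA. □

### Proof of Theorem 4.1

Take $N$ from Lemma 4.2, so that $m\le3K$. Put $Y=2KT\ge2$ and $b=\lceil C'T\ln Y\rceil$. Then

$$\delta^{b/2}\le e^{-b/(2T)}\le Y^{-C'/2},\qquad K,T,m\le Y^2,\qquad b\le(C'+1)Y^2.$$

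For a sufficiently large absolute constant $C'$, we therefore have

$$mb\delta^b\le\tfrac12\qquad\text{and}\qquad10^5m^{10}b^8T\delta^{b/2}\le\frac1{448K^4T^3}.$$

The loss in Lemma 4.3 is then no greater than the gain in Lemma 4.2. The resulting DFSA earns at least $U(M)=W^s_K$, and it has at most $15Kb\le CKT\ln Y$ updating states for an absolute constant $C$. Continuity extends the inequality $W^d_n\ge W^s_K$ to environments with zero probabilities. □

### Proof of Proposition 4.1

Choose distinct $\alpha_1,\dots,\alpha_{n+2}\in(0,1-2/T)$. In state of nature $i$, let $o$ have probability $\alpha_i/\delta$. With the remaining probability, the signal names the correct action. By (2), the value $v_i$ of waiting exceeds $1/2$.

Choose a nonzero vector $(c_i)$ with $\sum_ic_i\alpha_i^t=0$ for $t=0,\dots,n$. No $c_i$ vanishes, because square Vandermonde matrices are nonsingular. The rational function

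$$\varphi(p)=\sum_ic_i\frac{p\alpha_i}{1-(1-p)\alpha_i}$$

has distinct poles, so it is not identically zero. After changing the sign of $(c_i)$ if necessary, $\varphi(p)>0$ for some $p\in(0,1)$.

If $c_i>0$, let $a^H$ be correct in state $i$ and put $w_i=c_i/(1-v_i)$. Otherwise let $a^L$ be correct and put $w_i=-c_i/v_i$. Scale $(c_i)$ so that the weights sum to one. The gains corresponding to (3) satisfy

$$g_H(t)=\sum_ic_i\alpha_i^t,\qquad g_H(t)+g_L(t)=\sum_iw_i(1-2v_i)\alpha_i^t<0.$$

Both gains are thus nonpositive for $t\le n$. As in the proof of Theorem 3.1, no DFSA with $n$ updating states improves on waiting. One state that acts on breakthroughs, and takes $a^H$ with probability $p$ after $o$, gains $\varphi(p)>0$. □

### Proof of Lemma 5.1

By continuity, assume that all $w^\theta$ and $\mu_x^\theta$ are positive. Each pure decision rule has a vector $v\in[0,1]^2$ of conditional values. For positive weights $\omega$ summing to one, let $W(\omega)=\max_v\omega\cdot v$ be the unconstrained value. Then $W^s_K\le W(w)$. If it is optimal to stop at once under $w$, there is nothing to prove.

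Consider the pairs $(\omega,v)$ in which $v$ comes from a rule that is optimal at $\omega$ and does not stop at once. Put $s=v^H-v^L$ and $\psi=\omega^H+s\in[-1,2]$. For any two such pairs, optimality gives

$$(\omega-\omega')\cdot(v-v')=(\omega^H-\omega'^H)(s-s')\ge0.$$

Hence $|\psi-\psi'|=|\omega^H-\omega'^H|+|s-s'|$. Also $v^L=W(\omega)-\omega^Hs$ and $v^H=W(\omega)+\omega^Ls$, and $W$ is 1-Lipschitz in $\omega^H$. So if $|\psi-\psi'|\le\eta\equiv3/n$, then

$$\|\omega-\omega'\|_1\le2\eta,\qquad\|v-v'\|_\infty\le2\eta,\qquad\omega\cdot(v-v')\le(\omega-\omega')\cdot(v-v')\le\eta^2.\tag{15}$$

Divide $[-1,2]$ into $n$ intervals of length $\eta$. From each interval that contains the value $\psi$ of some pair, choose one pair $(\omega_q,v_q)$ and its rule. These are the updating states. Make the choice so that one of them, the initial state, has weights $w$.

After a signal $x$, the continuation of the rule at $q$ is optimal at the updated weights $\omega_{q,x}$. Let $v_{q,x}$ be its value vector. If this continuation stops at once, move to the corresponding action state. Otherwise move to the representative of the interval of $(\omega_{q,x},v_{q,x})$. Call the successor $q_x$, and put

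$$e_q^\theta=\delta\sum_x\mu_x^\theta\big(v_{q,x}^\theta-v_{q_x}^\theta\big),$$

where moves to action states contribute zero. By (15), $\|e_q\|_\infty\le2\eta$ and $\omega_q\cdot e_q\le\eta^2$.

For a history $\mathbf x$ at which this DFSA has not stopped, let $q(\mathbf x)$ be its state and let $P(\mathbf x)=(w^\theta\Pr(\mathbf x|\theta))_\theta$. Telescoping gives

$$W(w)-U=\sum_{\mathbf x}\delta^{|\mathbf x|}\,P(\mathbf x)\cdot e_{q(\mathbf x)}.$$

Let $p(\mathbf x)$ be the product of the signal probabilities predicted by the successive weights $\omega_q$ along $\mathbf x$. Then

$$\sum_{|\mathbf x|=t}\big\|P(\mathbf x)-p(\mathbf x)\,\omega_{q(\mathbf x)}\big\|_1\le2\eta t.$$

Indeed, exact updating does not increase this sum, and each rounding adds at most $2\eta$. Since $\sum_{|\mathbf x|=t}p(\mathbf x)\le1$,

$$W(w)-U\le\sum_t\delta^t(\eta^2+4\eta^2t)\le5\eta^2T^2=45(T/n)^2.\qquad\square$$

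### Proof of Lemma 5.2

The constants $\sigma\in(0,1/3]$ and $m$ are chosen at the end. The constants $c_1,c_2,C_1,C_2$ below do not depend on them.

**(a) The environment.** Let $R=4\lfloor T/80\rfloor$, so that $T/40\le R\le T/20$ and $R\ge m$. The inconclusive signals are $o$ and the *jumps* $x_j$, for $-J\le j\le J$. Their discounted probabilities $\alpha_x^\theta=\delta\mu_x^\theta$ are

$$\alpha_o^L=1-\frac1R,\qquad\alpha_{x_j}^L=\frac1{20R(2J+1)},\qquad\alpha_x^H=e^{r_x}\alpha_x^L,$$

where $r_o=\sigma/(4JR)$ and $r_{x_j}=1+j/(4J)$. Let $\alpha_\theta$ be the sum of $\alpha_x^\theta$ over the inconclusive signals. Then

$$\alpha_L\le\alpha_H\le1-\frac1R+\frac1{6R}+\frac1{5R}\le1-\frac{10}T<\delta.$$

Assign the remaining probability in each state of nature to a signal that reveals it. By (2), $v_\theta\ge9/10$.

Put $r^*=2+\sigma/(4J)$, so that $e^{r^*}<9$. Choose $w$ with $w^H(1-\delta)e^{r^*}=w^L(\delta-\alpha_L)$. Since $T(\delta-\alpha_L)\ge9$, we have $w^H\ge1/2$.

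**(b) The payoff.** Call an automaton *standard* if it acts correctly on revealing signals and otherwise never takes $a^L$. All inconclusive signals favour $H$, and $w^Hv_H\ge w^L(1-v_L)$. So after any inconclusive history, waiting for a revelation is at least as good as $a^L$. Any DFSA can therefore be made standard, without loss, by adding one waiting state.

For an inconclusive history $\mathbf x$, let $\alpha^\theta(\mathbf x)$ be its discounted probability and $r_{\mathbf x}$ its log likelihood-ratio. Let $S(\mathbf x)$ be the probability that a standard automaton has not stopped after $\mathbf x$. Its conditional values are

$$V^H=1-(1-\delta)\sum_{\mathbf x}S(\mathbf x)\alpha^H(\mathbf x),\qquad V^L=(\delta-\alpha_L)\sum_{\mathbf x}S(\mathbf x)\alpha^L(\mathbf x).$$

Its payoff is therefore $U_0-w^H(R/T)\,\mathcal L$, where $U_0$ does not depend on the automaton and

$$\mathcal L=\frac1R\sum_{\mathbf x}\alpha^L(\mathbf x)\,\big|e^{r^*}-e^{r_{\mathbf x}}\big|\,\big|S(\mathbf x)-\mathbf 1_{r_{\mathbf x}<r^*}\big|.\tag{16}$$

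A history with three or more jumps has $r_{\mathbf x}\ge9/4>r^*$. A history with two jumps $x_j,x_k$ and $t$ copies of $o$ has

$$r_{\mathbf x}-r^*=\frac{j+k+\sigma(t/R-1)}{4J}.\tag{17}$$

**(c) Deterministic automata.** Take a standard DFSA with at most $n+1\le JR/16$ updating states, and treat $q_H$ as absorbing. Fix integers $s,u\in[0,R/4)$. The *type* of a state is the set of $k$ such that, starting there, the automaton has stopped after reading $x_ko^u$. Let $q_j(t)$ be the state after $o^sx_jo^t$.

Call $t$ *early* if $0\le t<R/4$, and *late* if $5R/4\le t<7R/4$. By (17), the correct type of $q_j(t)$ is $\{k:k>-j\}$ for early $t$ and $\{k:k\ge-j\}$ for late $t$. On all these histories, $|r_{\mathbf x}-r^*|\ge\sigma/(16J)$ and

$$\alpha^L(\mathbf x)\ge\frac{(1-1/R)^{9R/4}}{(20R(2J+1))^2}\ge\frac{4^{-9/4}}{(60RJ)^2}.$$

Each early or late pair $(j,t)$ with the wrong type thus adds at least $c_1\sigma/(RJ)^3$ to $\mathcal L$, for some $c_1>0$.

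The $2J+1$ early types are distinct. So for at least $J$ values of $j$, at most $R/16$ states have the early type of $j$. We claim that each such $j$ has at least $R/16$ early or late dates with the wrong type.

This is clear if $R/8$ early dates are wrong. Otherwise more than $R/8$ early dates are correct, and at more than $R/16$ of them the state $q_j(t)$ has already occurred in the sequence $q_j(\cdot)$. That sequence iterates a single map, so from each of these dates onwards it is periodic, with a common period less than $R/4$. Choose a multiple of the period in $[5R/4,3R/2)$. Adding it to these dates gives distinct late dates at which the state has the early type. This proves the claim.

Distinct choices of $(s,j,t,u)$ involve distinct histories. Summing over them,

$$\mathcal L\ge\Big(\frac R4\Big)^2\cdot J\cdot\frac R{16}\cdot\frac{c_1\sigma}{(RJ)^3}=\frac{c_2\sigma}{J^2}.\tag{18}$$

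**(d) A stochastic automaton.** Use a clock with positions $0,\dots,m$, which advances with probability $m/R$ after $o$ until it reaches $m$. Also record which of the following $2J+4$ cases holds: no jump; one jump, with its index; two jumps whose indices sum to zero; two jumps whose indices have a negative sum. This takes $(m+1)(2J+4)$ states.

Act correctly on revealing signals. Otherwise take $a^H$ as soon as one of the following holds:

- there have been three jumps;
- there have been two jumps with positive sum;
- there have been two jumps with zero sum, and the clock is at $m$.

Errors in (16) occur only on histories with $i\le2$ jumps. Fix $i$ and the number $t$ of copies of $o$, and put $z=t/R$. These histories have total $\alpha^L$-weight

$$\binom{t+i}{i}\Big(1-\frac1R\Big)^t(20R)^{-i}\le(1+z)^2e^{-z}.$$

Under this weight the jump indices are independent and uniform. There are two kinds of error.

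*The clock is wrong after two jumps with zero sum.* Such histories form a fraction at most $1/J$ of the weight. The number $\mathsf t$ of copies of $o$ that the clock needs has mean $R$ and variance at most $R^2/m$. An error requires $|\mathsf t-R|\ge|t-R|$. By Markov's inequality,

$$|z-1|\Pr(\text{error})\le\mathbb E|\mathsf t/R-1|\le m^{-1/2}.$$

*The automaton continues although $r_{\mathbf x}\ge r^*$, after at most one jump or after two with negative sum.* Such histories form a fraction at most $\sigma z/J$ of the weight. For two jumps this follows from (17), which forces $-\sigma z\le j+k\le-1$. For at most one jump, $r_{\mathbf x}\ge r^*$ forces $\sigma z/J\ge3$.

In both cases $|r_{\mathbf x}-r^*|\le\sigma|z-1|/(4J)$ and $r_{\mathbf x}\le r^*+z/2$. Hence $|e^{r^*}-e^{r_{\mathbf x}}|\le9e^{z/2}\sigma|z-1|/(4J)$, and

$$\mathcal L\le\frac{C_1\sigma}{J^2}\big(m^{-1/2}+\sigma\big)\,\frac1R\sum_{t\ge0}\Big(1+\frac tR\Big)^4e^{-t/(2R)}\le\frac{C_2\sigma}{J^2}\big(m^{-1/2}+\sigma\big).\tag{19}$$

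Choose $\sigma$ and $m$ so that $C_2(m^{-1/2}+\sigma)\le c_2/2$. Since $w^HR/T\ge1/80$, inequalities (18) and (19) give the lemma with $c_0=c_2\sigma/160$. □

### Proof of Theorem 5.1

The upper bound follows from Lemma 5.1 and $\Pi\le1$.

For the lower bound, let $T_0=80m$, with $m$ from Lemma 5.2, and put $J=\lceil640(n+1)/T\rceil$. For an absolute constant $C_3$,

$$J\le(m+1)(2J+4)\le C_3\max\{1,n/T\}.$$

Let $c=\min\{1/(36C_3),\ c_0/C_3^2,\ 1/12\}$, and suppose that $n\le cKT$. If $K\ge C_3$, then $K\ge C_3\max\{1,n/T\}$, and Lemma 5.2 gives the result.

If $K<C_3$, then $n\le T/36$. Use CH's model of breakthroughs, with $X=\{h,\ell\}$, $w^H=w^L=1/2$, $\mu_h^H=1$ and $\delta\mu_\ell^L=6/T$. Consider one state that takes $a^L$ after $\ell$, and takes $a^H$ with probability $p=2/(\delta T)$ after $h$. Its conditional values satisfy

$$V^H=\frac{\delta p}{1/T+\delta p}=\frac23,\qquad V^L\ge\frac{\delta\mu_\ell^L}{1/T+\delta\mu_\ell^L+\delta p}=\frac23.$$

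A DFSA that never takes $a^H$ on $h,h,\dots$ earns at most $1/2$. One with $n$ updating states that does take $a^H$ on this sequence does so by date $n$, and hence earns at most $\tfrac12+\tfrac12n\delta\mu_\ell^L\le7/12$. The advantage is therefore at least $1/12\ge c$. □
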